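\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ltop}{\lambda_{\mathrm{top}}}

\title{\bf Almost Sure Stabilization of Regime-Switching Diffusions
under Actuator Outages of Unknown Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controllable linear system of dimension $n$ whose actuators
fail and recover at random, perturbed by regime-dependent drift and
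diffusion terms of triangular linear growth. Suppose that, for each
actuator, the maximal failure rate times the maximal mean remaining repair
time is at most $1/\e$. We construct one constant feedback gain that gives
a prescribed almost sure decay rate for all such failure mechanisms at
once, however slow or fast they are. Countable state spaces and
state-dependent rates are allowed. For a two-state Markov chain, the
condition says that the stationary outage probability is at most
$1/(1+\e)$, whatever $n$ is. For single-input systems with nonnegative
trace, the known matrix inequalities based on averaging need this
probability to be below $1/n$. We also show that $1/\e$ cannot be replaced
by $41$, and that for three-state chains no positive dimension-free bound
on the stationary outage probability suffices.
\end{abstract}

\section{Introduction}

A regime-switching diffusion may be stable although some of its regimes
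are unstable (see the monographs \cite{MY,YZ}). A basic case is a feedback
loop whose actuator is out of service from time to time. Hu, Bao and Yuan
\cite{HBY} studied almost sure stability under an averaging condition: a
common Lyapunov function grows at rate at most $\beta_i$ in regime $i$,
and $\sum_i\mu_i\beta_i<0$, where $\mu$ is the stationary distribution of
the switching chain. They derived from it matrix inequalities for feedback
design. For countable state spaces see also \cite{NY,SX}. The averaging
condition does not change when the generator is multiplied by a constant,
so the resulting feedback works at every switching speed. This is useful,
since one may know how often an actuator is available without knowing the
time scale of its outages. However, for a single-input system of dimension
$n$ with nonnegative trace, the inequalities are solvable only if the
outage probability is below $1/n$ (see Example \ref{ex-lmi}).

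When the law of the switching is known, much more is possible. Fang and
Loparo \cite{FL} showed that controllability of the individual modes
implies almost sure stabilizability. Colonius and Mazanti \cite{CM}
obtained arbitrary decay rates for randomly activated inputs. Their gains
depend on the law of the switching. This dependence matters, because
stability is sensitive to the speed \cite{BLMZ} and can hold for slow and
for fast switching while failing in between \cite{LMR}. For deterministic
persistently exciting signals, Chitour and Sigalotti \cite{CS} obtained
arbitrary rates when the excitation ratio exceeds a threshold that depends
on the dimension. They also showed that in the plane this fails for small
ratios.

These results leave open whether, at unknown speed, a system of high order
needs an almost perfectly reliable actuator. We prove that it does not.
For every controllable system and every decay rate, one gain works for
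\emph{all} two-state chains with outage probability at most
$1/(1+\e)\approx0.269$. More generally, it works whenever
\begin{equation}\label{rule}
(\text{maximal failure rate})\times
(\text{maximal mean remaining repair time})\le 1/\e
\end{equation}
for each actuator. The switching need not be ergodic, Markovian or
independent of the noise. Nonlinear terms and multiplicative noise of any
given size are allowed if they have triangular linear growth.

The design places the closed-loop poles far apart. An outage of length $t$
then multiplies a mode with pole $-\omega$ by approximately the Taylor
polynomial of $\e^{-\omega t}$ of degree $m$, where $m$ is the number of
faster modes. The main difficulty is that working periods can be
arbitrarily short. Runs of short periods produce rare but very large
excursions of the fast modes, and these feed into the slow ones. We
control both effects by a moment of order $1/m$, with $m$ determined by
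the unknown speed. The constant in \eqref{rule} comes from
$m/(m!)^{1/m}<\e$. Nested high gains and the scaling that absorbs
triangular terms are classical (see \cite{GK,CS}), and moments of small
order are used in \cite{BGM,HBY}. The new ingredient is Lemma
\ref{outage}, which holds uniformly over all speeds.

Section \ref{sec2} introduces the model. Section \ref{sec3} contains the
main result, Theorem \ref{main}, and Section \ref{sec4} applies it to
chains with finite or countable state spaces. Section \ref{sec5} shows
that $1/\e$ cannot be replaced by $41$, and that \eqref{rule} cannot be
replaced by a dimension-free bound on the stationary outage probability.
We do not know whether $1/\e$ is the best constant. A perturbation lemma
is proved in the Appendix.

\section{Problem Setup}\label{sec2}

Let $(\Omega,\F,\{\F_t\},\PP)$ satisfy the usual conditions, and let $W$
be a finite-dimensional $\{\F_t\}$-Brownian motion. Let $\Lambda$ be an
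adapted right-continuous process in a finite or countable set $\bS$, with
finitely many jumps on bounded intervals. We write $|\cdot|$ for the
Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and
$e_1,\dots,e_n$ for the standard basis. Consider the equation on $\R^n$
\begin{equation}\label{sde}
\dd X_t=\Big\{AX_t+\sum_{k=1}^l\chi_k(\Lambda_t)b_ku^k_t
+f(X_t,t,\Lambda_t)\Big\}\dd t+\sigma(X_t,t,\Lambda_t)\dd W_t,
\end{equation}
where $f$ and $\sigma$ are measurable. Here $\chi_k(i)=1$ if actuator $k$
works in regime $i$, and $\chi_k(i)=0$ otherwise. The control is
$u_t=KX_t$ with a constant matrix $K$.

We assume that $(A,B)$ is controllable, where $B=(b_1,\dots,b_l)$. Then
\begin{equation}\label{basis}
b_1,Ab_1,\dots,A^{n_1-1}b_1,\quad\dots,\quad b_l,Ab_l,\dots,A^{n_l-1}b_l
\end{equation}
is a basis of $\R^n$ if each string is stopped just before the first
vector that depends linearly on those already listed. A string may be
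empty. We use coordinates in this basis and impose the following growth
condition.

\begin{enumerate}
\item[({\bf H1})] There is $\ell\ge0$ such that the components $f_j$ of
$f$ and the rows $\sigma_j$ of $\sigma$ satisfy, for all $(x,t,i)$,
\[
|f_j(x,t,i)|+|\sigma_j(x,t,i)|\le\ell(|x_j|+\dots+|x_n|),
\qquad 1\le j\le n.
\]
\end{enumerate}
For one input this is the usual linear growth condition for
strict-feedback systems.

\begin{defn}\label{adm}
Let $\alpha$ be an adapted right-continuous $\{0,1\}$-valued process with
finitely many jumps on bounded intervals. For a stopping time $\zeta$, let
$R_\zeta\in(0,\infty]$ be the time from $\zeta$ to the next jump. We call
$\alpha$ \emph{admissible with time scale} $\varrho\in(0,\infty)$ if, for
every $\zeta$ and every $t\ge0$,
\begin{align*}
\E(R_\zeta\mid\F_\zeta)&\le\varrho
&&\text{on }\{\zeta<\infty,\ \alpha_\zeta=0\},\\
\PP(R_\zeta>t\mid\F_\zeta)&\ge\exp(-t/(\e\varrho))
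&&\text{on }\{\zeta<\infty,\ \alpha_\zeta=1\}.
\end{align*}
\end{defn}

Jumps to $0$ are called failures and jumps to $1$ repairs. The precise
form of \eqref{rule} is the following.

\begin{enumerate}
\item[({\bf H2})] Each process $\chi_k(\Lambda_t)$ is admissible with some
time scale $\varrho_k$.
\end{enumerate}

We shall use admissibility through the next lemma.

\begin{lem}\label{basic}
Let $\alpha$ be admissible with time scale $\varrho$.
\begin{enumerate}
\item[(i)] On $\{\zeta<\infty,\alpha_\zeta=0\}$, we have
$\E(R_\zeta^k\mid\F_\zeta)\le k!\varrho^k$ for all integers $k\ge1$.
\item[(ii)] On $\{\zeta<\infty,\alpha_\zeta=1\}$, we have
$\E(\e^{-\beta R_\zeta}\mid\F_\zeta)\le(1+\e\varrho\beta)^{-1}$ for
$\beta>0$.
\item[(iii)] Given $\F_s$, the expected number of failures in $(s,s+H]$ is
at most $H/(\e\varrho)$, and the expected outage time in this interval is
at most $\varrho+H/\e$.
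\end{enumerate}
\end{lem}

\begin{proof}
Write $R=R_\zeta$. In case (i),
$\E((R-t)_+\mid\F_{\zeta+t})\le\varrho\mathbf 1_{\{R>t\}}$. Since
$R^{k+1}=k(k+1)\int_0^\infty t^{k-1}(R-t)_+\dd t$, the claim follows by
induction. In case (ii), $R$ stochastically dominates an exponential
variable with mean $\e\varrho$.

For (iii), divide the interval into cells of length $h$. The conditional
probability that a given cell starts with $\alpha=1$ and contains a jump
is at most $h/(\e\varrho)$. Letting $h\to0$, Fatou's lemma gives the first
bound. The outage in progress at time $s$, and each later one, has
conditional mean length at most $\varrho$. This gives the second bound.
\end{proof}

\section{Almost Sure Stabilization}\label{sec3}

\begin{thm}\label{main}
Let $(A,B)$ be controllable, $\ell\ge0$ and $\lambda>0$. There is a matrix
$K$, depending only on $A,B,\ell$ and $\lambda$, with the following
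property. Whenever {\rm({\bf H1})} and {\rm({\bf H2})} hold, every
solution of \eqref{sde} with $u_t=KX_t$ satisfies
\begin{equation}\label{decay}
\limsup_{t\to\infty}\frac1t\log|X_t|\le-\lambda\qquad\text{a.s.}
\end{equation}
\end{thm}

\begin{rem}
The gain does not depend on the time scales $\varrho_k$, and the actuators
may fail in a dependent way. The size of the gain does depend on $n$.
There is no such theorem for moments. Indeed, let $l=1$, $f=0$ and
$\sigma=0$, and let $A$ have an eigenvalue with real part $\beta>0$. If
outages end at a rate below $p\beta$, a single outage already prevents
$p$th moment stability.
\end{rem}

The proof rests on three lemmas about a single chain of $n$ integrators.
Let $Je_j=e_{j+1}$ for $j<n$, let $Je_n=0$, and put $b=e_1$. For $L\ge2$,
let $K_n$ be the row vector for which $F:=J+bK_n$ has the eigenvalues
\[
-\omega_j,\qquad \omega_j:=L^{-j},\qquad j=0,\dots,n-1.
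\]
Since $(F,b)$ is controllable, there are coordinates
$y=(y_0,\dots,y_{n-1})$ in which $F=-\mathrm{diag}(\omega_j)$ and
$b=(1,\dots,1)^T$. The three lemmas use these coordinates. Put
\[
\gamma:=\max_{1\le m\le n}\frac{m}{(m!)^{1/m}}<\e.
\]
Since $m(m-1)\cdots(m-k+1)\ge(m!)^{k/m}$, comparison of coefficients gives
\begin{equation}\label{taylor}
\sum_{k=0}^m\frac{z^k}{k!}\le\Big(1+\frac{\gamma z}m\Big)^m,
\qquad z\ge0,\quad 1\le m\le n.
\end{equation}

\begin{lem}\label{outage}
There are constants $L_0$ and $C$, depending only on $n$, such that the
following holds. For all $L\ge L_0$ and $\varrho>0$ there are
$p\in[1/n,1]$ and $h_j\in[L^{-1/4},1+\varrho]$ for which
$V(y):=\sum_jh_j|y_j|^p$ satisfies
\begin{equation}\label{key}
V(\e^{\varrho\tau J}y)\le\sum_j
\Big\{1+p\varrho\omega_j\big(\gamma\tau+CL^{-1/(4n)}(1+\tau)^n\big)\Big\}
h_j|y_j|^p
\end{equation}
for all $\tau\ge0$ and $y\in\R^n$.
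\end{lem}

\begin{proof}
Constants $C$ depend only on $n$. Put $w_j=\varrho\omega_j$ and
$M(\tau)=\e^{\varrho\tau J}$. Let $m$ be the first index with
$w_m\le L^{1/2}$, and let $m=n-1$ if there is none. Then
\begin{equation}\label{split}
w_j>L^{1/2}\quad(j<m),\qquad w_j\le L^{-1/2}\quad(j>m).
\end{equation}
Set $\varepsilon_m=1$, $\varepsilon_j=L^{-1/2}$ for $j\ne m$, and
\[
p=\frac1{\max\{m,1\}},\qquad
h_j=\big(\sqrt{\varepsilon_j}\,(1+w_j)\big)^p.
\]

\emph{Step 1: the entries of $M$.} Write
$-\varrho K_n=(c_0,\dots,c_{n-1})$, so that
$\varrho J_{ij}=-w_j\delta_{ij}+c_j$. Since $J$ is nilpotent,
\[
1-\sum_j\frac{c_j}{s+w_j}
=\frac{\det(s-\varrho J)}{\det(s-\varrho F)}=\prod_k\frac s{s+w_k}.
\]
Taking residues gives
\begin{equation}\label{cj}
c_j=w_j\prod_{i\ne j}(1-w_i/w_j)^{-1}.
\end{equation}
By the formula for the inverse of a rank-one perturbation, $M_{ij}$ has
the Laplace transform
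\begin{equation}\label{laplace}
\frac{\delta_{ij}}{s+w_j}
+\frac{c_j}{(s+w_i)(s+w_j)}\prod_k\Big(1+\frac{w_k}s\Big).
\end{equation}
For $i\ne j$, the second term is $c_js^{-2}\prod_{k\ne i,j}(1+w_k/s)$.
Inverting term by term, we get
\[
|M_{ij}(\tau)|\le|c_j|\tau\prod_{k\ne i,j}(1+w_k\tau).
\]
For $i=j$, it is $c_j(s+w_j)^{-1}s^{-1}\prod_{k\ne j}(1+w_k/s)$. This
corresponds to a convolution with $\e^{-w_j\tau}$, so
\[
|M_{jj}(\tau)-\e^{-w_j\tau}|\le|c_j|\min\{\tau,1/w_j\}
\prod_{k\ne j}(1+w_k\tau).
\]
Now $1+w\tau\le(1+w)(1+\tau)$ and $\min\{\tau,1/w\}\le(1+\tau)/(1+w)$.
Hence, in both cases,
\begin{equation}\label{entry}
|M_{ij}(\tau)-\delta_{ij}\e^{-w_j\tau}|
\le(1+\tau)^n\,\frac{1+w_j}{1+w_i}\,a_j,\qquad
a_j:=\frac{|c_j|\prod_k(1+w_k)}{(1+w_j)^2}.
\end{equation}

\emph{Step 2: the entries other than $M_{mm}$.} By \eqref{cj} and
\eqref{split},
\[
|c_j|\le Cw_j\prod_{i<j}\frac{w_j}{w_i},\qquad
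\prod_k(1+w_k)\le C(1+w_m)\prod_{i<m}w_i.
\]
As the $w_i$ decrease, it follows that
\[
a_j\le
\begin{cases}
Cw_j^m\,(1+w_m)/w_j,&j<m,\\
Cw_m^{m+1}/(1+w_m),&j=m,\\
Cw_j^{m+1}\,(w_j/w_m+w_j),&j>m.
\end{cases}
\]
By \eqref{split}, each of these bounds is at most
$C\varepsilon_jw_j^{1/p}$. If $(i,j)\ne(m,m)$, then
$\varepsilon_i\varepsilon_j\le L^{-1/2}$. Thus \eqref{entry} and the
subadditivity of $x\mapsto x^p$ give
\begin{equation}\label{off}
\frac{h_i}{h_j}|M_{ij}(\tau)|^p\le\delta_{ij}+CL^{-p/4}(1+\tau)^nw_j,
\qquad (i,j)\ne(m,m).
\end{equation}

\emph{Step 3: the entry $M_{mm}$.} Put $w=w_m$ and
\[
P(\xi):=\prod_{i\ne m}(1-\xi w_i/w)=\sum_{k=0}^{n-1}P_k\xi^k.
\]
Then $c_m=w/P(1)$. With $\xi=-w/s$, the transform \eqref{laplace} of
$M_{mm}$ equals
\[
\frac1s\cdot\frac{1-\xi P(\xi)/P(1)}{1-\xi}
=\frac1s\sum_{k=0}^{n-1}\nu_k\xi^k,\qquad
\nu_k:=\frac1{P(1)}\sum_{i\ge k}P_i.
\]
Therefore
\[
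M_{mm}(\tau)=\sum_{k=0}^{n-1}\nu_k\frac{(-w\tau)^k}{k!}.
\]
The ratios $w_i/w$, $i\ne m$, are $L^m,\dots,L,L^{-1},\dots,L^{m+1-n}$.
The number $|P_k|$ lies between the product of the $k$ largest ratios and
$2^n$ times that product. Hence $|P_k/P_m|\le CL^{-|k-m|}$. For large $L$
this yields
\[
\nu_0=1,\qquad|\nu_k|\le1+C/L\quad(k\le m),\qquad
|\nu_k|\le CL^{m-k}\quad(k>m).
\]

Terms with $k>m$ occur only if $m<n-1$, and then $w/L\le L^{-1/2}$. Their
sum is bounded in modulus by
\[
Cw^m(w/L)(1+\tau)^n\le CL^{-1/2}w^{1/p}(1+\tau)^n.
\]
The terms with $k\le m$ sum to $1$ if $m=0$. If $m\ge1$, then
\eqref{taylor} bounds the modulus of their sum by
$(1+p\gamma(1+C/L)w\tau)^{1/p}$. Consequently,
\begin{equation}\label{diag}
|M_{mm}(\tau)|^p\le1+p\gamma w\tau+CL^{-p/2}(1+\tau)^nw.
\end{equation}
Finally, $V(My)\le\sum_{i,j}h_i|M_{ij}|^p|y_j|^p$. So \eqref{key} follows
from \eqref{off}, \eqref{diag} and $p\ge1/n$.
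\end{proof}

With $C$ as in \eqref{key}, we now fix $L\ge L_0$ so large that
\[
\gamma':=\gamma+CL^{-1/(4n)}\e\,n!<\e.
\]
This fixes $K_n$. Given $\alpha$, let $\Phi(t,s)$ be the transition matrix
of $\dot y=(J+\alpha_tbK_n)y$. Put $D=\max\{\|J\|,\|F\|\}$, so that
$\|\Phi(t,s)^{\pm1}\|\le\e^{D|t-s|}$.

\begin{lem}\label{drift}
There are $\lambda_n,T_1,T_2>0$, depending only on $n$, with the following
property. For every admissible $\alpha$ there are $T\in\{T_1,T_2\}$ and an
integer $N\ge1$ such that, for all $s\ge0$,
\begin{equation}\label{blocks}
\E\Big(\sum_{j=0}^{N-1}\log\|\Phi(s+(j+1)T,s+jT)\|\ \Big|\ \F_s\Big)
\le-2\lambda_nNT.
\end{equation}
\end{lem}

\begin{proof}
Let $\omega=\omega_{n-1}$, so that $\|\e^{tF}\|=\e^{-\omega t}$. Since $J$
is nilpotent, we can choose $T_1$ with
$\|\e^{T_1J}\|\le\e^{\omega T_1/2}$. Put
$\varrho_0=20(D+\omega)T_1/(\e\omega)$, and let $\varrho$ be the time
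scale of $\alpha$.

\emph{Case 1: $\varrho>\varrho_0$.} Over an interval of length $T_1$, the
logarithm of $\|\Phi\|$ is at most
\[
-\omega T_1+\tfrac32\omega\cdot(\text{outage time})
+(D+\omega)T_1\cdot(\text{number of jumps}).
\]
Take $T=T_1$ and $H=NT_1$. By Lemma \ref{basic}(iii), the left side of
\eqref{blocks} is at most
\[
-\omega H+\frac32\omega\Big(\varrho+\frac H\e\Big)
+(D+\omega)T_1\Big(1+\frac{2H}{\e\varrho}\Big).
\]
Since $3/(2\e)+1/10<3/4$, this is at most $-\omega H/4$ for large $N$.

\emph{Case 2: $\varrho\le\varrho_0$.} Take $p$ and $V$ from Lemma
\ref{outage}, and let $0<\delta\le1/(2\varrho_0)$. Consider an outage of
length $\varrho\tau$, and condition on the past at its start. Lemma
\ref{basic}(i) gives $\E\tau\le1$, $\E(1+\tau)^n\le\e\,n!$ and
$\E\e^{3\tau/4}\le4$. Moreover,
$\e^{\delta\varrho\tau}\le1+\delta\varrho\tau\e^{\tau/2}$. So \eqref{key}
implies
\[
\E\big(\e^{\delta\varrho\tau}V(\e^{\varrho\tau J}y)\big)
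\le\sum_j\{1+\varrho(\gamma'p\omega_j+C_1\delta)\}h_j|y_j|^p,
\]
where $C_1$ depends only on $n$.

A working period of length $\theta$ multiplies $\e^{\delta t}|y_j|^p$ by
$\e^{-(p\omega_j-\delta)\theta}$. Choose $\delta$, depending only on $n$,
so small that also $(C_1+\e)\delta\le(\e-\gamma')\omega/n$. Then
$\delta<p\omega_j$. By Lemma \ref{basic}(ii), the conditional mean of this
factor is at most $\{1+\e\varrho(p\omega_j-\delta)\}^{-1}$. Our choice of
$\delta$ ensures that
\begin{equation}\label{cycle}
\frac{1+\varrho(\gamma'p\omega_j+C_1\delta)}
{1+\e\varrho(p\omega_j-\delta)}\le1\qquad\text{for all }j.
\end{equation}

Let $r_0$ be the first time $t\ge s$ with $\alpha_t=1$, and let
$r_1,r_2,\dots$ be the subsequent repair times. Extend $V$ to matrices by
summing over the columns. By \eqref{cycle},
\[
U_k:=\e^{\delta(r_k-r_0)}V(\Phi(r_k,r_0))\mathbf 1_{\{r_k<\infty\}}
\]
is a nonnegative $\{\F_{r_k}\}$-supermartingale with $U_0=V(I)$. The
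maximal inequality gives $\PP(\sup_kU_k>\e^xU_0\mid\F_s)\le\e^{-x}$, and
hence
\[
\E\big(\log\sup_kU_k\mid\F_s\big)\le\log V(I)+1.
\]

For $T>0$, let $r'$ be the first time $t\ge s+T$ with $\alpha_t=1$. Since
$\e^{\delta t}V$ decreases during working periods,
\[
\e^{\delta(r'-r_0)}V(\Phi(r',r_0))\le\sup_kU_k.
\]
Both $r_0-s$ and $r'-s-T$ have conditional mean at most $\varrho_0$, and
\[
\Phi(s+T,s)=\Phi(r',s+T)^{-1}\Phi(r',r_0)\Phi(r_0,s).
\]
Using $1\le1/p\le n$ and $L^{-1/4}\le h_j\le1+\varrho_0$, we obtain
\[
\E(\log\|\Phi(s+T,s)\|\mid\F_s)\le C_2-\delta T,
\]
with $C_2>0$ depending only on $n$. Take $T=T_2:=2C_2/\delta$ and $N=1$.
In both cases, \eqref{blocks} holds with
$\lambda_n=\min\{\omega/8,\delta/4\}$.
\end{proof}

The block length $T$ takes only two values. This gives a margin of
robustness that is independent of the time scale, as the next lemma shows.
Its proof is in the Appendix.

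\begin{lem}\label{pert}
There is $\eta_n>0$, depending only on $n$, with the following property.
Let $\alpha$ be admissible and $0<\beta\le\lambda_n$. Let $Z\ge0$ be
continuous and adapted, with $\limsup_{t\to\infty}t^{-1}\log Z_t\le-\beta$
a.s. Suppose that the It\^o process $Y$ satisfies
\[
\dd Y_t=\{(J+\alpha_tbK_n)Y_t+\phi_t\}\dd t+\psi_t\dd W_t,\qquad
|\phi_t|+|\psi_t|\le\eta_n|Y_t|+Z_t.
\]
Then $\limsup_{t\to\infty}t^{-1}\log|Y_t|\le-\beta$ a.s.
\end{lem}

By equivalence of norms, after decreasing $\eta_n$ the lemma also holds in
the original coordinates, in which $b=e_1$. We use it in that form.

\begin{proof}[Proof of Theorem \ref{main}]
Set $u^k=0$ if the $k$th string in \eqref{basis} is empty, and discard
that string. In the basis \eqref{basis}, $A$ is the sum of an upper
triangular matrix and a block diagonal matrix whose blocks are the shifts
$J$ of sizes $n_k$. We absorb the triangular part into $f$. Then
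({\bf H1}) holds with a constant $\ell'$ depending only on $A,B$ and
$\ell$.

For $\kappa\ge1$, put $Y_t^j=\kappa^jX^j_{t/\kappa}$, $1\le j\le n$. Let
$Y^{(k)}$ be the part of $Y$ belonging to the $k$th string, and let $j_k$
be its first index. Define $K$ by
\[
u^k_{t/\kappa}=\kappa^{1-j_k}K_{n_k}Y^{(k)}_t.
\]
In the filtration $\{\F_{t/\kappa}\}$, the process
$\widetilde W_t=\sqrt\kappa\,W_{t/\kappa}$ is a Brownian motion, and
$\alpha^k_t=\chi_k(\Lambda_{t/\kappa})$ is admissible with time scale
$\kappa\varrho_k$. We have
\[
\dd Y^{(k)}_t=\{(J+\alpha^k_tbK_{n_k})Y^{(k)}_t+\phi^k_t\}\dd t
+\psi^k_t\dd\widetilde W_t.
\]
Since $\kappa^j|X^i_{t/\kappa}|\le|Y^i_t|$ for $i\ge j$, condition
({\bf H1}) gives
\[
|\phi^k_t|+|\psi^k_t|\le n^2\ell'\kappa^{-1/2}\sum_{i\ge k}|Y^{(i)}_t|.
\]

Let $\beta=\min_k\lambda_{n_k}$. Choose $\kappa$ so large that
$n^2\ell'\kappa^{-1/2}\le\min_k\eta_{n_k}$ and $\kappa\beta\ge\lambda$.
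Apply Lemma \ref{pert} to the last string with $Z=0$. Then apply it to the
preceding strings in reverse order, with $Z$ a multiple of
$\sum_{i>k}|Y^{(i)}|$. We get
$\limsup_{t\to\infty}t^{-1}\log|Y_t|\le-\beta$ a.s., which implies
\eqref{decay}.
\end{proof}

\section{Almost Sure Stabilization: Finite and Countable State
Spaces}\label{sec4}

We now express ({\bf H2}) in terms of transition rates. Throughout this
section $(A,B)$ is controllable, ({\bf H1}) holds, and $K$ is the gain of
Theorem \ref{main}. To simplify notation we take one actuator; with
several, the conditions are imposed on each one separately. Let $\bS_1$ be
the set of working regimes and $\bS_0$ its complement. As in the finite
partition method of \cite{SX,HBY}, only bounds for the passage between the
classes are needed.

\begin{cor}\label{rates}
The conclusion \eqref{decay} holds in each of the following cases.
\begin{enumerate}
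\item[(i)] $\Lambda$ is an $\{\F_t\}$-Markov chain with generator
$(q_{ij})$, and for some $\varrho>0$,
\[
\sup_{i\in\bS_1}\sum_{j\in\bS_0}q_{ij}\le\frac1{\e\varrho},\qquad
\sup_{i\in\bS_0}\E_i\inf\{t:\Lambda_t\in\bS_1\}\le\varrho.
\]
\item[(ii)] $\Lambda$ jumps from $i$ to $j$ with $\{\F_t\}$-intensity
$q_{ij}(X_t,t)$, and for some $r>0$ and all $(x,t)$,
\[
\sup_{i\in\bS_1}\sum_{j\in\bS_0}q_{ij}(x,t)\le\frac r\e,\qquad
\inf_{i\in\bS_0}\sum_{j\in\bS_1}q_{ij}(x,t)\ge r.
\]
\item[(iii)] $\Lambda$ is an irreducible $\{\F_t\}$-Markov chain on
$\{0,1\}$ whose failed state $0$ has stationary probability
$\mu_0\le1/(1+\e)$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $G(t)=\PP(R_\zeta>t\mid\F_\zeta)$, and let $q_t$ be the total
intensity of a jump to the other class at time $t$. Then
\[
G(t)=1-\int_0^t\E\big(q_{\zeta+s}\mathbf 1_{\{R_\zeta>s\}}
\mid\F_\zeta\big)\dd s.
\]
An upper bound $a$ on the intensity therefore gives $G(t)\ge\e^{-at}$, and
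a lower bound $r$ gives $G(t)\le\e^{-rt}$. This proves admissibility in
case (ii), with $\varrho=1/r$. Together with the strong Markov property,
it does so in case (i). In case (iii) we have
$q_{10}/q_{01}=\mu_0/\mu_1\le1/\e$, so (ii) applies.
\end{proof}

\begin{exa}\label{ex-lmi}
Consider $\dot X=AX+\Lambda_tbu$, where $(A,b)$ is controllable,
$\operatorname{tr}A\ge0$, and $\Lambda$ is an irreducible chain on
$\{0,1\}$. The design in \cite[Theorem 6.1]{HBY} asks for a matrix
$\Gamma>0$, a row $Y$ and numbers $\beta_0,\beta_1$ such that
$\mu_0\beta_0+\mu_1\beta_1<0$ and
\[
A\Gamma+\Gamma A^T<\beta_0\Gamma,\qquad
A\Gamma+\Gamma A^T+bY+Y^Tb^T<\beta_1\Gamma.
\]
The symmetric matrix $\Gamma^{-1/2}(A\Gamma+\Gamma A^T)\Gamma^{-1/2}$ has
trace $2\operatorname{tr}A\ge0$. All its eigenvalues are below $\beta_0$.
Restricting it to the hyperplane orthogonal to $\Gamma^{-1/2}b$ shows that
$n-1$ of them are below $\beta_1$. Hence $\beta_0>0$ and
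$\beta_0+(n-1)\beta_1>0$, which forces $\mu_0<1/n$. Corollary
\ref{rates}(iii) allows $\mu_0\le1/(1+\e)$ for every $n$.
\end{exa}

\begin{exa}
Let $\Lambda$ be a birth--death chain on $\{1,2,\dots\}$ with bounded
rates, and let the actuator work in the odd states. Suppose that, for some
unknown $r>0$, the total jump rate is at most $r/3$ in odd states and at
least $r$ in even states. The chain may be transient or null recurrent.
With scalar $W$ and $|\vartheta_i|\le1$, consider
\[
\dd X^j_t=(X^{j-1}_t+\vartheta_{\Lambda_t}X^j_t)\dd t+\sin(X^n_t)\dd W_t,
\qquad 1\le j\le n,
\]
where $X^0_t:=\chi_1(\Lambda_t)u_t$. Then ({\bf H1}) holds with $\ell=2$.
By Corollary \ref{rates}(ii), a gain depending only on $n$ and $\lambda$
gives \eqref{decay}.
\end{exa}

\section{Limits of Stabilization by One Gain}\label{sec5}

In this section $J$ is the shift, $b=e_1$, and $\Lambda$ is an irreducible
finite Markov chain. Let $\ltop$ be the top Lyapunov exponent of
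\begin{equation}\label{chain}
\dot X_t=(J+\chi_1(\Lambda_t)bK)X_t.
\end{equation}
Replacing $J$ by $J+I$ increases $\ltop$ by $1$. For that system, the two
theorems below give exponential growth for every gain.

Let $\Pi_k$ be the transition matrix over $k$ successive cycles between
entrances to a fixed state. By the Furstenberg--Kesten theorem \cite{FKe},
$\ltop$ equals $\lim_kk^{-1}\E\log\|\Pi_k\|$ divided by the mean length of
a cycle.

\begin{thm}\label{two}
Let $n=2$. For every $K$ there is a two-state chain with $q_{10}=41q_{01}$
for which $\ltop\ge0$.
\end{thm}

\begin{proof}
If $Ke_2=0$, then $e_2$ is an equilibrium in both regimes. Otherwise
$F=J+bK$ has eigenvalues $z_1,z_2$ with $0<|z_1|\le|z_2|$. Let the working
periods $\theta_j$ have mean $\bar\theta=1/|z_1|$, and let the outages
$\tau_j$ have mean $41\bar\theta$. Start each cycle with an outage. Since
$\e^{\tau J}=I+\tau e_2e_1^T$, the entry $e_1^T\Pi_ke_1$ is affine in each
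$\tau_j$. The coefficient of $\tau_1\cdots\tau_k$ is $\prod_jg(\theta_j)$,
where
\[
g(\theta):=e_1^T\e^{\theta F}e_2
=-z_1z_2\int_0^\theta\e^{z_1(\theta-t)+z_2t}\dd t.
\]
A standard exponential variable $U$ has density at most $1$. So, for real
$x$, $\E\log|U-x|\ge\int_{-1/2}^{1/2}\log|t|\,\dd t=-1-\log2$. Integrating
out the $\tau_j$ one at a time, we find
\begin{equation}\label{low}
k^{-1}\E\log\|\Pi_k\|\ge\log41-1-\log2+\E\log|\bar\theta g(\bar\theta U)|.
\end{equation}

If the eigenvalues are real and $a=|z_2/z_1|$, then
\[
|\bar\theta g(\bar\theta U)|\ge a\e^{-U}\int_0^U\e^{-(a-1)t}\dd t
\ge\frac{aU\e^{-U}}{1+(a-1)U}\ge\e^{-U}\min\{U,1\}.
\]
The last term of \eqref{low} is then at least $-2$.

Otherwise $|\bar\theta g(\bar\theta U)|\ge\e^{-U}|\sin aU|/a$, where now
$a=|\operatorname{Im}z_1|/|z_1|\in(0,1]$. The Fourier series of
$\log|\sin|$ and comparison with an integral give
\[
\E\log\frac{|\sin aU|}a=-\log(2a)-\sum_{j\ge1}\frac1{j(1+4a^2j^2)}
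\ge-\frac1{1+4a^2}-\frac12\log(1+4a^2)\ge-1.01.
\]
In both cases the right side of \eqref{low} is at least
$\log(41/2)-3.01>0$.
\end{proof}

The next result shows that Corollary \ref{rates}(iii) does not extend to
three states, even for reversible chains. The proof uses the Schwarz--Pick
argument from gain margin theory \cite{T} and a chain with two time
scales, as in \cite{CMMS}. It also uses the following continuity theorem
of Furstenberg and Kifer \cite[Theorem B]{FKi}. Suppose that probability
laws on $GL_n(\R)$ converge weakly, that $\log^+\|G^{\pm1}\|$ is uniformly
integrable under them, and that the support of the limit has no nontrivial
invariant subspace. Then the top exponents of the corresponding i.i.d.\
products converge to that of the limit.

\begin{thm}\label{three}
Let $n\ge3$ and $8n/(n+2)^2\le\bar\mu<1$. Consider the irreducible
birth--death chains on $\{1,2,3\}$ in which the actuator fails only in
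state $3$ and $\mu_3\le\bar\mu$. For every $K$, the supremum of $\ltop$
over these chains is nonnegative.
\end{thm}

\begin{proof}
We may assume $Ke_n\ne0$, since otherwise $e_n$ is an equilibrium. Put
$F_\beta=J+\beta bK$, and let $s_\beta$ be the largest real part of its
eigenvalues.

\emph{Step 1.} Let $s^*=\max_{0\le\beta\le1}s_\beta$, so that
$s^*\ge s_0=0$. We claim that
\begin{equation}\label{frozen}
\bar\mu s^*+(1-\bar\mu)s_1\ge0.
\end{equation}
This is clear unless $\omega:=-s_1>0$. In that case let
$S(z)=z^n/\det(z-F_1)$. Since
\[
\det(z-F_\beta)=\det(z-F_1)\{\beta+(1-\beta)S(z)\},
\]
the function $S$ omits $(-\infty,0]$ on $\{\operatorname{Re}z>s^*\}$. The
Schwarz--Pick lemma for $\sqrt S$ gives, for real $z>s^*$,
\[
\frac nz-\frac n{z+\omega}\le\frac{S'(z)}{S(z)}\le\frac2{z-s^*}.
\]
Taking $z=(n-2)\omega/4$, we get $s^*\ge(n-2)^2\omega/(8n)$. If this $z$
is at most $s^*$, the same bound is immediate. It implies \eqref{frozen}.

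\emph{Step 2.} Fix $\beta\in(0,1)$. Let $\theta_j$ and $\tau_j$ be
independent exponential variables with means $(1-\bar\mu)T$ and
$\bar\mu T$. We show that, for large $T$, the product of the matrices
$\e^{\theta_jF_1}\e^{\tau_jF_\beta}$ has top exponent at least
\begin{equation}\label{slow}
T\{\bar\mu s_\beta+(1-\bar\mu)s_1\}-C,
\end{equation}
where $C$ does not depend on $T$.

For $a\in\{\beta,1\}$, choose an eigenvalue $z_a$ of $F_a$ with real part
$s_a$. Let $P_a$ be the characteristic polynomial, and put
$Q_a(z)=P_a(z)/(z-z_a)$. As $F_a$ is cyclic, $Q_a(F_a)=v_aw_a^T$ with
nonzero right and left eigenvectors $v_a,w_a$. Thus, for
$\varphi(t)=x^T\e^{tF_a}y$ with $x,y\in\mathbb C^n$,
\[
Q_a(\dd/\dd t)\varphi(t)=\e^{z_at}\,x^Tv_aw_a^Ty.
\]

The solutions of $P_a(\dd/\dd t)\varphi=0$ form a finite-dimensional,
translation-invariant space of entire functions. On its unit sphere,
$\int_0^1\log^-|\varphi|\,\dd t$ is bounded. Indeed, by Rouch\'e's theorem
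and the minimum modulus principle, all $\varphi$ near a given nonzero
solution satisfy $|\varphi(t)|\ge c\prod_{i\le d}|t-t_i(\varphi)|$ on
$[0,1]$, with $c>0$ and $d$ fixed. Compactness gives the bound.

Apply this bound to the translates of $\varphi$ by $0,1,2,\dots$, and sum
against an exponential density. For exponential $\theta$ with
$\E\theta\ge1$, we obtain
\[
\E\log|x^T\e^{\theta F_a}y|\ge\log|x^Tv_aw_a^Ty|+s_a\E\theta-C,
\]
with $C$ independent of $x$, $y$ and $\E\theta$. Next,
\[
(z_1-z_\beta)w_1^Tv_\beta=(1-\beta)(w_1^Tb)(Kv_\beta)\ne0,
\]
by controllability and because $Ke_n\ne0$. So $w_1^Tv_\beta\ne0$, and
likewise $w_\beta^Tv_1\ne0$. Applying the last inequality to each factor
of
\[
w_\beta^T\e^{\theta_kF_1}\e^{\tau_kF_\beta}\cdots
\e^{\theta_1F_1}\e^{\tau_1F_\beta}v_1
\]
in turn gives \eqref{slow}.

\emph{Step 3.} Take the chain with rates
\[
q_{12}=\frac1{(1-\bar\mu)T},\quad q_{21}=\frac1{\beta\bar\mu T},\quad
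q_{23}=h(1-\beta),\quad q_{32}=h\beta.
\]
Then $\mu_3=(1-\beta)\bar\mu$, and a cycle between entrances to state $1$
has mean length $T$. During an excursion from $1$, the total time in state
$2$ has the law of $\beta\tau_1$. As a function of the time $u$ spent in
$2$, the time spent in $3$ is an independent compound Poisson process with
mean $u(1-\beta)/\beta$ and variance $O(u/h)$. As $h\to\infty$, the
transition matrix over the excursion therefore converges in law to
$\e^{\tau_1F_\beta}$. The cycle length stays bounded in $L^2$, which gives
uniform integrability.

A nonzero subspace that is invariant for the limit law is invariant under
$J$ and $bK$. It contains $e_n$, hence $b$, and so it is $\R^n$. By the
continuity theorem and \eqref{slow},
\[
\lim_{h\to\infty}\ltop\ge\bar\mu s_\beta+(1-\bar\mu)s_1-C/T.
\]
Let $T\to\infty$ and take the supremum over $\beta\in(0,1)$. Since
$s_\beta$ is continuous in $\beta$, \eqref{frozen} completes the proof.
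\end{proof}

\begin{rem}
It follows that the averaging condition cannot yield Corollary
\ref{rates}(iii), even with nonquadratic Lyapunov functions. Take $A=J+I$,
$n\ge26$ and $\bar\mu=1/(1+\e)$. Suppose that, for some gain, a radially
unbounded $V\ge0$ grows at rate at most $\beta_0$ during outages and at
most $\beta_1$ otherwise, with $\bar\mu\beta_0+(1-\bar\mu)\beta_1<0$.
Since $A$ is unstable, $\beta_0>0$. The ergodic theorem then makes all
solutions almost surely bounded for every chain in Theorem \ref{three},
which is impossible.
\end{rem}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{pert}]
Fix $\beta'\in(0,\beta)$. Then $\sup_t\e^{\beta't}Z_t<\infty$ a.s. For
$R>0$, set $\phi$ and $\psi$ equal to zero from the first time that
$\e^{\beta't}Z_t$ exceeds $R$. The solution of the modified equation
equals $Y$ on an event whose probability tends to $1$ as $R\to\infty$. We
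may therefore assume that $Z_t=R\e^{-\beta't}$.

Take $T$ and $N$ from Lemma \ref{drift}. Write $\eta=\eta_n\le1$ and
$\Phi_j=\Phi((j+1)T,jT)$. On $[jT,(j+1)T]$, the difference
$\Delta_t=Y_t-\Phi(t,jT)Y_{jT}$ starts at zero and solves the same
equation as $Y$, with
\[
|\phi_t|+|\psi_t|\le|\Delta_t|+\eta\e^{DT}|Y_{jT}|+Z_{jT}.
\]
The inequalities of Doob and Gronwall give
\[
\sup_{jT\le t\le(j+1)T}|\Delta_t|=\pi_j(\eta|Y_{jT}|+Z_{jT}),\qquad
\E(\pi_j^2\mid\F_{jT})\le C_3^2,
\]
where the equality defines $\pi_j$, and $C_3$ depends only on $n$. Thus
\begin{equation}\label{rec}
|Y_{(j+1)T}|\le\xi_j|Y_{jT}|+\pi_jR\e^{-\beta'jT},\qquad
\xi_j:=\|\Phi_j\|+\eta\pi_j.
\end{equation}

Since $\e^{-DT}\le\|\Phi_j\|\le\e^{DT}$, the variables $\log\xi_j$ are
bounded in $L^2$, and
\[
\log\xi_j\le\log\|\Phi_j\|+\eta\e^{DT}\pi_j.
\]
Choose $\eta$ so that $\eta\e^{DT}C_3\le\lambda_nT$ for both $T=T_1$ and
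$T=T_2$. By \eqref{blocks}, the sums
\[
G_k:=\sum_{j=kN}^{(k+1)N-1}(\log\xi_j+\lambda_nT)
\]
satisfy $\E(G_k\mid\F_{kNT})\le0$. By the strong law for martingale
differences bounded in $L^2$, the partial sums of
$G_k-\E(G_k\mid\F_{kNT})$ are $o(k)$ a.s. By the Borel--Cantelli lemma,
$\pi_j$ and $\log\xi_j$ are $o(j)$ a.s. Hence, almost surely,
\[
\prod_{j=i}^{k-1}\xi_j\le\exp\{-\lambda_n(k-i)T+o(k)\}
\qquad\text{uniformly in }0\le i\le k.
\]

Iterating \eqref{rec} gives $|Y_{kT}|\le\exp\{-\beta'kT+o(k)\}$. For
$kT\le t\le(k+1)T$ we have
$|Y_t|\le(\e^{DT}+\pi_k)|Y_{kT}|+\pi_kZ_{kT}$. So
$\limsup_{t\to\infty}t^{-1}\log|Y_t|\le-\beta'$ a.s., and it remains to
let $\beta'\uparrow\beta$.
\end{proof}

\end{document}
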